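# The Vapnik-Chervonenkis Dimension of Optimality Theory Is Superlinear

Claude

*Autonomous unpublished manuscript*

*How many candidates can the rankings of k constraints in Optimality Theory (OT) classify independently as optimal or non-optimal? This number is the Vapnik-Chervonenkis dimension (VCD) of OT, and Riggle (2009) gives its value as k−1. That value is correct for single ranking conditions, but for candidates it fails at every k ≥ 5. I prove that the VCD is k log₂(k/(e ln k)) + o(k), with upper and lower bounds that agree through the linear term. I also determine how the VCD depends on the amount of competition. If each candidate has at most r rivals, where 16 ≤ r ≤ 2ᵏ, then the VCD is k(log₂ log₂ r + O(log log log r)). The worst-case sample complexity of classifying candidates therefore has order k log k, although it is nearly linear in k for tableaux of moderate size.*

## 1. Introduction

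How much information about a constraint ranking can be carried by independent judgments of optimality? In Optimality Theory (OT; Prince and Smolensky 1993), a function GEN supplies each input with a set of candidates. Each member of a set CON of $k$ constraints assigns every candidate a number of violations, and a grammar is a total order on CON, called a **ranking**. Distinct candidates for the same input will be called **rivals**.

**Definition 1**
Under a ranking $\mathcal R$, a candidate **beats** a rival if it has fewer violations of the highest constraint on which the two differ. A candidate is **optimal** if no rival beats it.

**Definition 2**
A **sample** is a finite set $S$ of candidates. The **pattern** of a ranking on $S$ is the set of members of $S$ that it makes optimal. The sample is **shatterable** if all $2^{|S|}$ patterns occur. The **VCD of OT**, written $V(k)$, is the largest size of a shatterable sample over all choices of GEN and of $k$ constraints.

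This is the dimension of Vapnik and Chervonenkis (1971) as applied to OT by Riggle (2009). There are $k!$ rankings, so $V(k)\le\log k!$. (Throughout, $\log$ has base 2, $\ln$ has base $e$, and the constants in $O(\cdot)$ are absolute.) Riggle first shows that the largest shatterable set of Prince's (2002) Elementary Ranking Conditions (ERCs) has $k-1$ members. His main result, Theorem 3 of that article, extends the bound to candidates. Bane, Riggle, and Sonderegger (2010) use this value in comparing OT with Harmonic Grammar.

The extension to candidates does not hold, as can already be inferred from work outside linguistics. Duan, Ouyang, and Wang (2024) show that the total orders on $k$ points shatter a family of $2(k-3)$ partial orders, where a total order accepts the partial orders that it extends. Every partial order is the optimality condition of some candidate, so their result gives $V(k)>k-1$ for $k\ge6$. To my knowledge, the best bounds obtainable from earlier work are thus

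$$2(k-3)\le V(k)\le \log k!.$$

I will improve both bounds and show that

$$V(k)=k\log\frac{k}{e\ln k}+O\!\left(\frac{k\log\log k}{\log k}\right).\tag{1}$$

Equivalently in its leading terms, $V(k)=\log k!-k\log\ln k+o(k)$. The count of rankings therefore has the right first-order behavior, but it overshoots by a superlinear amount.

The samples that attain (1) have large tableaux, so it is natural to ask what happens when each candidate has at most $r$ rivals. Riggle's result for ERCs and Sauer's (1972) lemma give an upper bound of $O(k\log r)$. I will show that the answer is asymptotic to $k\log\log r$ as $r$ grows, uniformly for $r\le2^k$. This is done in Section 3, and (1) is proved in Section 4. Consequences for learning are taken up in Section 5.

## 2. Elementary Ranking Conditions

The arguments below depend on a candidate only through the set of rankings that make it optimal. This section recalls how ERCs describe such sets. I identify the constraints $\mathbb C_1,\dots,\mathbb C_k$ with their indices when convenient.

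**Definition 3**
An **ERC** $\alpha$ consists of two disjoint sets of constraints, $W(\alpha)$ and $L(\alpha)$. It is **true** of a ranking if each member of $L(\alpha)$ is outranked by some member of $W(\alpha)$. A **clause** $(x,W)$ is an ERC with $L(\alpha)=\{x\}$ and $W(\alpha)=W$. A set of ERCs **describes** a candidate if the candidate is optimal under exactly those rankings of which all the ERCs are true.

**Lemma 1**
a. Every candidate is described by a finite set of clauses, and also by a set of at most $2^k$ ERCs. A candidate with at most $r$ rivals is described by at most $r$ ERCs.

b. For any ERC sets $E_1,\dots,E_m$, there is an OT system with candidates $a_1,\dots,a_m$ for distinct inputs such that $E_i$ describes $a_i$ and $a_i$ has $|E_i|$ rivals.

*Proof:* For a rival $b$ of $a$, let $W(\alpha)$ contain the constraints on which $a$ has fewer violations than $b$, and let $L(\alpha)$ contain those on which it has more. Then $\alpha$ is true exactly when $b$ does not beat $a$, so these ERCs describe $a$. Each $\alpha$ is equivalent to the conjunction of the clauses $(x,W(\alpha))$ for $x\in L(\alpha)$. ERCs with the same W-set can be merged by uniting their L-sets, which leaves at most $2^k$ of them.

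For (b), give $a_i$ one violation of every constraint. For each $\alpha\in E_i$, give it a rival with two violations on $W(\alpha)$, none on $L(\alpha)$, and one elsewhere. The ERC obtained from this rival is $\alpha$. □

A candidate can lose through the failure of any one of its ERCs, and different rankings can exploit different failures. The following small variation on the construction of Duan, Ouyang, and Wang (2024) shows the effect.

**Example 1**
Let $a$ be described by the clause $(2,\{1\})$. For $4\le i\le k$, let $b_i$ be described by $(i,\{1\})$ and $(i,\{2\})$, and let $c_i$ be described by $(i,\{1,2\})$ and $(3,\{i\})$. Rank $\mathbb C_1$ and $\mathbb C_2$ above $\mathbb C_3$, in whichever order gives $a$ the desired status. Each remaining $\mathbb C_i$ can then be placed independently.

| position of $\mathbb C_i$ | $b_i$ optimal | $c_i$ optimal |
|---|---|---|
| above both $\mathbb C_1$ and $\mathbb C_2$ | no | no |
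| between $\mathbb C_1$ and $\mathbb C_2$ | no | yes |
| below both, above $\mathbb C_3$ | yes | yes |
| below $\mathbb C_3$ | yes | no |

Thus $2k-5$ candidates, each with at most two rivals, are shatterable. This exceeds $k-1$ for every $k\ge5$.

The example locates the error in Riggle's argument. His Lemma 4 asserts that one candidate and one constraint can always be deleted from a shatterable sample without destroying shatterability. Applied twice at $k=5$, it would leave three candidates with eight patterns but only six rankings. His result for single ERCs is unaffected.

## 3. The VCD of Bounded ERC Sets

**Definition 4**
$V(k,r)$ is the largest size of a shatterable sample over $k$ constraints in which each candidate is described by at most $r$ ERCs.

By Lemma 1, the same number results if each candidate is required to have at most $r$ rivals, and $V(k,r)=V(k)$ for $r\ge2^k$.

I begin with the lower bound. As a ranking is read from the top, the set of constraints already seen can only grow. It behaves like the write-once memory of Rivest and Shamir (1982), whose idea was that such a memory can hold many successive messages if each message has many representations. The next lemma supplies a code of this kind in which every write uses the same number of cells.

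The proof is a standard coloring application of the Local Lemma (Erdős and Lovász 1975; Alon and Spencer 2016, Corollary 5.1.2), which states the following. Suppose that each of finitely many events has probability at most $\rho$ and is mutually independent of all but at most $D$ of the others. If $e\rho(D+1)\le1$, then with positive probability none of the events occurs.

**Lemma 2**
Let $X$ be a set of size $n$, and let $p\ge0$ and $b\ge1$ be integers with $p+b\le n$. Put $N=\binom{n-p}{b}$ and $\Gamma=1+3b\ln n$. For some nonnegative integer $c\ge\log(N/(2\Gamma))$, the $(p+b)$-subsets of $X$ can be colored with strings from $\{0,1\}^c$ so that every $p$-subset has a superset of every color.

*Proof:* If $N<2\Gamma$, take $c=0$. Otherwise take $c=\lfloor\log(N/\Gamma)\rfloor$ and $q=2^c$, and assign colors independently and uniformly. A $p$-subset has $N$ supersets of size $p+b$. The probability that some color is missing from them is at most

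$$q(1-1/q)^N\le n^be^{-\Gamma}=\frac1{e\,n^{2b}}.$$

This event is mutually independent of the events for all $p$-subsets that share no such superset with the given one. At most $N\binom{p+b}{b}\le n^{2b}$ subsets do share one, counting the given subset itself. The Local Lemma applies. □

**Lemma 3**
Let $b$ and $t$ be positive integers with $t(b+1)\le k$, and put $n=bt$ and $\Gamma=1+3b\ln n$. Then

$$V(k)\ge\log\frac{n!}{(b!)^t}-t\log(2\Gamma).$$

*Proof:* Choose a set $X$ of $n$ constraints and $t$ further constraints $M_1,\dots,M_t$. For $1\le j\le t$, apply Lemma 2 with $p=(j-1)b$ to obtain a coloring $\chi_j$ of the $jb$-subsets of $X$ by strings of length $c_j$. For $1\le i\le c_j$, let $a_{j,i}$ be a candidate described by the clauses

$$(M_j,\;X\setminus F),\qquad\text{where }F\subseteq X,\ |F|=jb,\text{ and bit }i\text{ of }\chi_j(F)\text{ is }0.$$

These candidates exist by Lemma 1.

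Let strings $u_j\in\{0,1\}^{c_j}$ be given for $1\le j\le t$. By the property of the colorings, we can successively choose sets $\emptyset=P_0\subset P_1\subset\dots\subset P_t=X$ with $|P_j|=jb$ and $\chi_j(P_j)=u_j$. Rank the constraints as

$$P_1\gg M_1\gg P_2\setminus P_1\gg M_2\gg\dots\gg P_t\setminus P_{t-1}\gg M_t,$$

with any order inside each block and any unused constraints at the bottom.

The members of $X$ that outrank $M_j$ are exactly those of $P_j$. The clause $(M_j,X\setminus F)$ is therefore false exactly when $P_j\subseteq F$. Since $|P_j|=|F|$, this means $P_j=F$. Hence $a_{j,i}$ is optimal exactly when bit $i$ of $u_j$ is 1, and the sample is shatterable. Its size is

$$\sum_{j=1}^tc_j\ge\sum_{j=1}^t\log\binom{n-(j-1)b}{b}-t\log(2\Gamma)=\log\frac{n!}{(b!)^t}-t\log(2\Gamma).\qquad\square$$

**Corollary 1**
$V(k)\ge k\log\dfrac{k}{e\ln k}-O\!\left(\dfrac{k\log\log k}{\log k}\right)$.

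*Proof:* Put $\kappa=\ln k$, $b=\lceil\kappa\rceil$, and $t=\lfloor k/(b+1)\rfloor$. The inequalities $n!\ge(n/e)^n$ and $b!\le eb(b/e)^b$ give $\ln(n!/(b!)^t)\ge n\ln t-t\ln(eb)$. Moreover,

$$t=\frac k\kappa\bigl(1+O(\kappa^{-1})\bigr),\qquad n=k\bigl(1-\kappa^{-1}+O(\kappa^{-2})\bigr),\qquad \ln t=\kappa-\ln\kappa+O(\kappa^{-1}).$$

Thus $n\ln t=k(\kappa-\ln\kappa-1)+O(k\ln\kappa/\kappa)$. Both $t\ln(eb)$ and $t\ln(2\Gamma)$ are $O(k\ln\kappa/\kappa)$. Divide by $\ln2$ and apply Lemma 3. □

The upper bound on $V(k,r)$ needs two preparatory lemmas. The first is the familiar fact that a vertex of a Minkowski sum determines its summands (see Gritzmann and Sturmfels 1993), in the form needed here. Elizalde and Woods (2007) use such sums to count the inference functions of graphical models.

**Lemma 4**
Let $A_1,\dots,A_m$ be finite subsets of $\mathbb R^k$, and let $w,w'\in\mathbb R^k$. Let $v_i$ and $v_i'$ maximize $v\cdot w$ and $v\cdot w'$, respectively, over $v\in A_i\cup\{0\}$. Suppose that $\sum_iv_i=\sum_iv_i'$. For each $i$, if $v\cdot w<0$ for all $v\in A_i$, then $v\cdot w'\le0$ for all $v\in A_i$.

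*Proof:* The numbers $(v_i-v_i')\cdot w$ are nonnegative and sum to zero, so each $v_i'$ is also a maximizer for $w$. If $v\cdot w<0$ throughout $A_i$, the only maximizer for $w$ is $0$. Then $v_i'=0$, which gives the conclusion. □

To use Lemma 4 for counting, the number of possible sums must be kept small. The obstacle is that W-sets can be large. The second lemma covers them with a few shared sets, selected greedily in the manner of Kleitman and Winston (1982). Fix a real number $\lambda\ge1$ and put $s_\ell=2^{\ell-1}\lambda$ for $\ell\ge1$.

**Definition 5**
A **scheme** is a sequence $\mathcal B_0,\mathcal B_1,\dots$ of families of subsets of CON in which $\mathcal B_0$ consists of the $k$ singletons and $|\mathcal B_\ell|\le k/s_\ell$ for $\ell\ge1$. A **cover** of a set $W$ in this scheme is a choice of subfamilies $\mathcal C_\ell\subseteq\mathcal B_\ell$, with $|\mathcal C_\ell|\le s_{\ell+1}$ for all $\ell\ge0$, such that every member of $W$ lies in a chosen set.

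**Lemma 5**
For any sequence $W_1,\dots,W_n$ of subsets of CON, there is a scheme with the following two properties. For $\ell\ge1$, every member of $\mathcal B_\ell$ is a term of the sequence. Each $W_i$ has a cover all of whose sets are contained in $W_1\cup\dots\cup W_i$.

*Proof:* For each $\ell\ge1$, scan the sequence in order. Put $W_i$ into $\mathcal B_\ell$ if it has at least $s_\ell$ members outside the union of the sets already there. This ensures that $|\mathcal B_\ell|\le k/s_\ell$. Let $U_{\ell,i}$ be the union of the sets in $\mathcal B_\ell$ just after step $i$. Whether or not $W_i$ was added, $|W_i\setminus U_{\ell,i}|<s_\ell$.

Fix $i$. Define the level of $y\in W_i$ to be the largest $\ell\ge1$ with $y\in U_{\ell,i}$, or 0 if there is none. Levels are finite because $\mathcal B_\ell$ is empty when $s_\ell>k$. An element of level $\ell$ lies outside $U_{\ell+1,i}$, so fewer than $s_{\ell+1}$ elements have level $\ell$. Cover each element of level 0 by its singleton. Cover each element of level $\ell\ge1$ by a set that had entered $\mathcal B_\ell$ by step $i$. □

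**Lemma 6**
Let $S$ be a sample of $m=\mu k$ candidates, where $\mu\ge1$, each described by at most $r\ge2$ ERCs. The logarithm of the number of patterns on $S$ is at most $k(\log\log r+6\log\mu+28)$.

*Proof:* Take $\lambda=\log r$ and fix the describing ERC sets, which involve at most $mr$ W-sets. Consider only schemes in which the families $\mathcal B_\ell$ for $\ell\ge1$ consist of these W-sets. Write $\mathbf 1_B$ for the indicator vector of $B$. Given a scheme and a candidate $a\in S$, let $A_a$ be the set of all vectors

$$v=\mathbf 1_{\{x\}}-\sum_{\ell\ge0}\ \sum_{B\in\mathcal C_\ell}\mathbf 1_B,\tag{2}$$

where $\alpha$ is one of the ERCs of $a$, $x\in L(\alpha)$, and $(\mathcal C_\ell)$ is a cover of $W(\alpha)$.

Represent a ranking $\mathcal R$ in the usual way by exponentially spaced weights: the constraint $y$ in position $j$ from the top has $w_y=(4k^2)^{-j}$. A scheme has at most $k+2k/\lambda\le3k$ sets, so the sizes of the sets in a cover total at most $3k^2$. This has two consequences.

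- If $a$ is optimal, then $v\cdot w<0$ for every $v\in A_a$, because in (2) some member of $W(\alpha)$ outranks $x$.
- If $x$ outranks every member of every set of the cover in (2), then $v\cdot w>0$.

We now assign a scheme to $\mathcal R$. For each non-optimal candidate, choose a false ERC $\alpha$ and a constraint $x\in L(\alpha)$ that outranks all of $W(\alpha)$. List the resulting pairs as $(x_1,W_1),\dots,(x_n,W_n)$, going from the lowest-ranked $x$ to the highest and breaking ties arbitrarily. Then $x_i$ outranks all of $W_1\cup\dots\cup W_i$. In the scheme given by Lemma 5, every non-optimal candidate $a$ therefore has some $v\in A_a$ with $v\cdot w>0$.

Using this scheme, choose for each $a$ a vector $v_a\in A_a\cup\{0\}$ that maximizes the product with $w$, and put $g=\sum_av_a$. By Lemma 4, two rankings with the same scheme and the same $g$ have the same pattern. It remains to count these pairs.

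Two standard estimates will be used, both valid for real $h>0$. A set of size at most $N$, where $N\ge h$, has at most $(eN/h)^h$ subsets of size at most $h$. On a given set of at most $h$ coordinates, at most $(e(1+M/h))^h$ nonnegative integer vectors have sum at most $M$. (For the latter, bound the count by $\theta^{-M}(1-\theta)^{-h}$ with $\theta=M/(M+h)$.)

By the first estimate, the number of schemes is at most

$$\prod_{\ell\ge1}(e\mu rs_\ell)^{k/s_\ell}.$$

Given the scheme, write each nonzero $v_a$ in the form (2). Then $g$ is determined by how often each constraint is used as $x$ and how often each member of each $\mathcal B_\ell$ is used in a cover. The former counts total at most $m$, and the counts for $\mathcal B_\ell$ total at most $ms_{\ell+1}$. By the second estimate, the number of possibilities for $g$ is at most

$$\bigl(e(1+\mu)\bigr)^k\,\bigl(e(1+\mu\lambda)\bigr)^k\,\prod_{\ell\ge1}\bigl(e(1+2\mu s_\ell^2)\bigr)^{k/s_\ell}.$$

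Finally, $\sum_\ell1/s_\ell=2/\lambda\le2$ and $\sum_\ell(\log s_\ell)/s_\ell=(2+2\log\lambda)/\lambda\le4$. The logarithm of the number of pairs, divided by $k$, is therefore at most

$$\bigl[2\log(e\mu)+2+4\bigr]+\log(2e\mu)+\log(2e\mu\lambda)+\bigl[2\log(3e\mu)+8\bigr]\le\log\lambda+6\log\mu+28.\qquad\square$$

**Theorem 1**
Uniformly for $16\le r\le2^k$,

$$V(k,r)=k\bigl(\log\log r+O(\log\log\log r)\bigr).$$

*Proof:* For the upper bound, consider a shatterable sample of size $\mu k$. We may assume that $\mu\ge1$. Lemma 6 gives $\mu\le\log\log r+6\log\mu+28$. Since $6\log\mu\le\mu/2+O(1)$, it follows that $\mu=O(\log\log r)$. Substituting this on the right gives the upper bound.

For the lower bound we may assume that $r$ is large, since bounded $r$ is absorbed by the error term. Put $u=\lfloor\log r\rfloor\le k$, and divide CON as evenly as possible into $\lceil k/u\rceil$ groups. Each group has a size $k'$ between $\lfloor u/2\rfloor$ and $u$. By Corollary 1, its rankings shatter at least $k'(\log u-O(\log\log u))$ candidates. By Lemma 1, each of these is described by at most $2^{k'}\le r$ ERCs that mention only constraints in the group.

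Realize all these ERC sets as candidates over CON, again by Lemma 1. The groups can be ordered internally without regard to one another, so the combined sample is shatterable. Its size is at least $k(\log u-O(\log\log u))$. □

## 4. The VCD of Optimality Theory

The construction in Lemma 3 discards the order inside blocks of about $\ln k$ constraints. This section shows that a loss of the same size is unavoidable. A sample with only $O(k\log k)$ candidates cannot be sensitive to the order of many adjacent constraints unless the ranking has a short description.

Fix a sample $S$ of $m$ candidates, each described by a set of clauses. For a constraint $z$ and a set $P\subseteq\text{CON}\setminus\{z\}$, let $K(z,P)$ be the set of candidates that have a clause $(z,W)$ with $W\cap P=\emptyset$. These are the candidates that $z$ rules out when $P$ is the set of constraints above it. Enlarging $P$ can only shrink $K(z,P)$.

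A **prefix** is a sequence $\sigma=x_1\cdots x_j$ of distinct constraints, regarded as the top of a ranking. I also write $\sigma$ for its set of members. Put

$$D(\sigma)=\bigcup_{i\le j}K(x_i,\{x_1,\dots,x_{i-1}\}).$$

If $\sigma$ is a complete ranking, then $D(\sigma)$ is the set of non-optimal members of $S$.

**Definition 6**
For distinct constraints $y$ and $z$ outside a prefix $\sigma$, let

$$T(z,\sigma)=K(z,\sigma)\setminus D(\sigma),\qquad T_y(z,\sigma)=K(z,\sigma\cup\{y\})\setminus D(\sigma).$$

The constraint $y$ **affects** $z$ at $\sigma$ if $T_y(z,\sigma)\ne T(z,\sigma)$.

Thus $T(z,\sigma)$ contains the candidates that $z$ would newly rule out if it came next. Suppose that a prefix $\tau$ extends $\sigma$, with $y\in\tau\setminus\sigma$ and $z\notin\tau$. Since $K$ shrinks and $D$ grows under extension,

$$T(z,\tau)\subseteq T_y(z,\sigma)\subseteq T(z,\sigma).\tag{3}$$

**Lemma 7**
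If neither of $y$ and $z$ affects the other at $\sigma$, then the rankings $\sigma yz\rho$ and $\sigma zy\rho$ have the same pattern, for any ordering $\rho$ of the remaining constraints.

*Proof:* Both $D(\sigma yz)$ and $D(\sigma zy)$ equal $D(\sigma)\cup T(y,\sigma)\cup T(z,\sigma)$. Each constraint in $\rho$ has the same set of constraints above it in the two rankings. □

Call a ranking **canonical** if its sequence of indices is lexicographically first among the rankings with its pattern. The use of such representatives comes from the study of words with commuting letters (Anisimov and Knuth 1979). Here, whether two letters commute depends on what precedes them.

**Lemma 8**
For every positive integer $\Lambda$, the number of patterns on $S$ is at most

$$1+k^{m/\Lambda}\sum_{1\le d\le k/2}(d+1)^{k-d}\left(\frac{4e^2\Lambda k^3}{d^3}\right)^{d}.$$

*Proof:* We count canonical rankings. Scan such a ranking from the top. Whenever the current index is larger than the next one, group the two as a pair and resume after them. This divides the ranking as

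$$R_0\,Q_1\,R_1\cdots Q_d\,R_d,$$

where each $Q_j$ is a decreasing pair and each $R_j$ is an increasing run, possibly empty. Only one ranking has $d=0$, so fix $d$ with $1\le d\le k/2$.

Let $\sigma_j$ be the prefix that precedes $Q_j$. Reversing $Q_j$ gives a lexicographically earlier ranking, which must have a different pattern. By Lemma 7, the members of $Q_j$ can therefore be named $y_j$ and $z_j$ so that $y_j$ affects $z_j$ at $\sigma_j$. Either of them may come first in $Q_j$. Call the pair **heavy** if $|T_{y_j}(z_j,\sigma_j)|\ge\Lambda$, and **light** otherwise.

*There are at most $m/\Lambda$ heavy pairs.* Whichever member of $Q_j$ comes first, the constraints above $z_j$ all lie in $\sigma_j\cup\{y_j\}$. Hence $T_{y_j}(z_j,\sigma_j)\subseteq D(\sigma_jQ_j)\setminus D(\sigma_j)$. For different $j$, the sets on the right are disjoint subsets of $S$.

*Light pairs can be specified from short lists.* Define

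$$Z_j=\{z\notin\sigma_j\cup\{y_j\}:\ y_j\text{ affects }z\text{ at }\sigma_j\text{ and }|T_{y_j}(z,\sigma_j)|<\Lambda\}.$$

This set is determined by $\sigma_j$ and $y_j$, and it contains $z_j$ if $Q_j$ is light. Consider

$$\Phi(\sigma)=\sum_{z\notin\sigma}\min\{|T(z,\sigma)|,\Lambda\},$$

which lies between 0 and $k\Lambda$. By (3), no term increases when the prefix is extended. If $z\in Z_j$, its term in $\Phi(\sigma_j)$ is strictly greater than $|T_{y_j}(z,\sigma_j)|$. Its term in $\Phi(\sigma_jQ_j)$ is either absent or, by (3), at most $|T_{y_j}(z,\sigma_j)|$. Thus $|Z_j|\le\Phi(\sigma_j)-\Phi(\sigma_jQ_j)$, and

$$\sum_{j=1}^d|Z_j|\le k\Lambda.\tag{4}$$

*The ranking has a short description.* Record the following items in order.

| item | number of possibilities, at most |
|---|---|
| the unordered set $\{z_1,\dots,z_d\}$ | $\binom kd$ |
| the sequence $y_1,\dots,y_d$ | $k^d$ |
| the run containing each remaining constraint | $(d+1)^{k-2d}$ |
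| for each pair, whether $y_j$ comes first and whether the pair is heavy | $4^d$ |
| the constraint $z_j$ for each heavy pair | $k^{m/\Lambda}$ |
| the position of $z_j$ in the increasing listing of $Z_j$, for each light pair | $\binom{k\Lambda}{d}$ |

For the last row, suppose that there are $d'\le d$ light pairs. By (4), the positions form a sequence of $d'$ positive integers with sum at most $k\Lambda$. There are $\binom{k\Lambda}{d'}$ such sequences, and this is at most $\binom{k\Lambda}{d}$ because $d\le k\Lambda/2$.

The record determines the ranking. Each run is recovered by sorting its members. Once $\sigma_j$ has been recovered, $Z_j$ can be computed, so $z_j$ and then $Q_j$ can be recovered as well.

Multiply the entries of the table and use $\binom kd\le(ek/d)^d$, $\binom{k\Lambda}d\le(ek\Lambda/d)^d$, and $k^d(d+1)^{-d}\le(k/d)^d$. Summing over $d$ gives the stated bound. □

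**Theorem 2**
The VCD of Optimality Theory with $k$ constraints is

$$V(k)=k\log\frac{k}{e\ln k}+O\!\left(\frac{k\log\log k}{\log k}\right).$$

*Proof:* The lower bound is Corollary 1. For the upper bound, let $k$ be large and let $S$ be a shatterable sample of size $m$. Put $\kappa=\ln k$ and $\Lambda=\lceil\kappa^3\rceil$. Since $m\le\log k!\le k\log k$, we have $(m/\Lambda)\ln k=O(k/\kappa)$. There are $2^m$ patterns, so Lemma 8 gives

$$m\ln2\le\max_{1\le d\le k/2}f(d)+O(k/\kappa),$$

where

$$f(d)=(k-d)\ln(d+1)+d\ln(4e^2\Lambda)+3d\ln(k/d).$$

For large $k$ we have $\ln(4e^2\Lambda)\le4\ln\kappa$.

Suppose first that $d\le k/\kappa^2$. The function $d\ln(k/d)$ is increasing in this range, so

$$f(d)\le k\ln(1+k/\kappa^2)+\frac{10k\ln\kappa}{\kappa^2}=k(\kappa-2\ln\kappa+o(1)).$$

For large $k$, this is less than $k(\kappa-\ln\kappa-1)$.

Suppose next that $d>k/\kappa^2$. Then $\ln(k/d)\le2\ln\kappa$, $\ln(d+1)\ge\kappa-2\ln\kappa$, and $k\ln(d+1)\le k\ln d+\kappa^2$. With $\beta=\kappa-12\ln\kappa>0$, these give

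$$f(d)\le k\ln d-\beta d+\kappa^2.$$

Over the positive reals, the right side is largest at $d=k/\beta$. Hence

$$f(d)\le k\ln(k/\beta)-k+\kappa^2=k(\kappa-\ln\kappa-1)+O(k\ln\kappa/\kappa).$$

Combining the two cases, $m\ln2\le k\ln\bigl(k/(e\kappa)\bigr)+O(k\ln\kappa/\kappa)$. Division by $\ln2$ completes the proof. □

## 5. Conclusions

Theorem 2 determines the VCD of OT to within $o(k)$, and Theorem 1 shows how it passes from order $k$ to order $k\log k$ as tableaux grow. Both upper bounds hold for arbitrary constraints. The lower bounds concern the worst case, and a particular phonological constraint set may have a much smaller VCD.

For a concept class of VCD $d\ge2$, the optimal number of labeled examples needed to achieve small error $\epsilon$ with small failure probability $\delta$ is $\Theta((d+\log(1/\delta))/\epsilon)$ (Blumer et al. 1989; Ehrenfeucht et al. 1989; Hanneke 2016). By Theorem 2, the worst-case sample complexity of classifying OT candidates as optimal or non-optimal is therefore

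$$\Theta\!\left(\frac{k\log k+\log(1/\delta)}{\epsilon}\right).$$

No learner for this task has a general guarantee that is linear in $k$.

There is also a consequence for learners that observe only winners. Realize a largest shatterable sample from clauses as in Lemma 1b, so that none of its members is tied with a rival. Let the teacher's ranking make every member optimal, and draw their inputs uniformly. After any training sequence, some ranking agrees with the teacher on all the inputs observed and disagrees on all the others. Consistency with the data thus cannot by itself guarantee error below $1/2$ from fewer than $V(k)/2$ observations. Particular learners may do better from winners, but their success must depend on how they choose among consistent rankings.

Much of Riggle's optimistic conclusion nevertheless survives. A non-optimal candidate is always beaten by an optimal one, so only the **contenders**, the violation profiles that win under some ranking, are needed to describe a candidate. If each input has at most $r\ge16$ contenders, the VCD is $O(k\log\log r)$ even when GEN is infinite. With polynomially many contenders it is $O(k\log\log k)$, and order $k\log k$ can be reached only if some input has $2^{k^{\Omega(1)}}$ contenders.
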